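# The worst-case stability horizon of non-expansive switched linear systems with dwell time τ is a tower of height Θ(n − τ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-independent error bounds for the identification of switched linear systems rest on bounds for a Gramian. These in turn depend on the stability horizon, the number of steps after which every admissible product of modes has 2-norm below one. We determine how this horizon depends on the state dimension $n$ and the dwell time $\tau$, for asymptotically stable systems whose modes have 2-norm at most one. For a fixed number of modes, with $n-\tau$ above an absolute constant, and up to a factor $n$, the worst case is a tower of exponentials of height $\Theta(n-\tau)$. The lower bound needs only two rational modes, and the system is stable under arbitrary switching. For $\tau=1$, it shows that the height in the bound of Lagarias and Wang is optimal up to a constant factor. Corresponding bounds are obtained for average dwell time, for the largest eigenvalue of the Gramian when the modes are rational, and for the time that rank-deficient noise needs to excite all directions, provided this time is finite.

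## I. INTRODUCTION

Finite-sample error bounds for the least-squares (LS) estimation of linear systems are expressed through a Gramian [2]. Shi, Mazhar and De Schutter [1] extended such bounds to switched systems and asked how the switching strategy affects them. Under arbitrary switching, they bound the Gramian in terms of a *stability horizon* $m$. For an asymptotically stable system, this is a length at which all products of modes have 2-norm less than one. Their analysis takes $m$ as given. It leaves open how large $m$ can be, and how much is gained by switching slowly.

Without a normalization, $m$ is unbounded already for one $2\times2$ mode, as a large off-diagonal entry shows. The size of the usual Lyapunov certificates is also unbounded in fixed dimension [8]. We therefore consider modes of 2-norm at most one. After a change of coordinates, this covers all systems with a common non-strict quadratic Lyapunov function.

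For this class, an argument of Lagarias and Wang [3] bounds the horizon by a tower of exponentials of height about $n$. Short stability tests are known for two modes and $n\leqslant3$ [4], and tight bounds are known when the 2-norm is replaced by a polyhedral seminorm [5]. A related quantity is the time after which the controllability Gramian is nonsingular for every switching signal. If finite, it is bounded in terms of $n$ and the number of modes [6]; see [7] for constrained signals that model data losses. We are not aware of a published lower bound of tower type for either quantity. At the other extreme, a dwell time $\tau\geqslant n$ easily gives a horizon below $2n$.

This work determines what happens between $\tau=1$ and $\tau=n$. Let $d=n-\tau$, and let $\mathrm{tow}_k(x)$ be the $k$-fold base-2 exponential of $x$. The contributions are as follows.

- There is an absolute constant $C$ such that, for all $\tau\geqslant 1$ and $d\geqslant C$, the largest horizon $m^\star(n,\tau)$ of an asymptotically stable system with two modes of norm at most one satisfies
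$$
\tau\,\mathrm{tow}_{\lfloor d/C\rfloor}(2)\;<\;m^\star(n,\tau)\;\leqslant\;n\,\mathrm{tow}_d(4d). \tag{1}
$$
The lower bound is the main result. The upper bound adapts the argument of [3].
- Upper and lower bounds with heights linear in $d$ follow for average dwell time, for the Gramian of such systems with rational entries, and for finite excitation times.

The lower bound uses three known ideas: nested counters [9], the encoding of words by rational quaternions [10], and the borrowing and restoring of occupied memory, as in catalytic computation [11]. The new steps are a counter that adds only a constant to the dimension and works from every initial state, and a delay line that adds only $\tau$ to the dimension.

### Notation

We write $[s]=\{1,\dots,s\}$, $\mathrm{tow}_0(x)=x$ and $\mathrm{tow}_{k+1}(x)=2^{\mathrm{tow}_k(x)}$. The iterated logarithm is $\log^*$. All norms are 2-norms. The quaternions $\mathbb H$ are identified with $\mathbb R^4$, and $\bar g$ is the conjugate of $g$. The empty word is $\varepsilon$. In any dimension, $J$ is the nilpotent shift that moves every coordinate forward by one place and discards the last. Constants in $\mathcal O(\cdot)$ are absolute.

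## II. PROBLEM FORMULATION

We study the system
$$
x_{t+1}=A_{w_t}x_t+e_t,\qquad x_t\in\mathbb R^n,\quad w_t\in[s],\quad s\geqslant2, \tag{2}
$$
where $w$ is deterministic and $e_t$ is white noise with identity covariance. As in [1], let $A_{(j:k)}=A_{w_j}\cdots A_{w_k}$, with $A_{(j:k)}=I$ for $j<k$, and
$$
\Gamma_T=\sum_{i=0}^{T-1}A_{(T-1:T-i)}A_{(T-1:T-i)}^\top .
$$
The system is *non-expansive* if $\|A_i\|\leqslant1$ for all $i$. A *switch* is a time $t$ with $w_t\ne w_{t-1}$. A *stretch* is a maximal interval on which $w$ is constant.

**Definition II.1** ([12]). For positive integers $\tau$ and $N_0$, the class $\mathcal S(\tau,N_0)$ consists of the signals for which any $L+1$ consecutive time steps contain at most $N_0+L/\tau$ switches.

Thus $\tau$ is an average dwell time. The class $\mathcal S(\tau,1)$ describes minimum dwell time $\tau$, and $\mathcal S(1,1)$ describes arbitrary switching. A finite word over $[s]$ is *admissible* if it satisfies the same constraint. Admissible words are closed under reversal and under taking subwords. Each extends to a signal of the class by holding its last mode.

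The system is asymptotically stable for a class if all its noise-free trajectories with signals in the class converge to zero.

**Definition II.2.** The *stability horizon* $m(\tau,N_0)$ is the least $m$ such that $\|A_{(m-1:0)}\|<1$ for all $w\in\mathcal S(\tau,N_0)$.

Our goal is to bound $m(\tau,N_0)$ from both sides. In (1), $m^\star(n,\tau)$ is the maximum of $m(\tau,1)$ over the non-expansive two-mode systems that are asymptotically stable for $\mathcal S(\tau,1)$.

We use the following language. A *partial map* $W$ on $\mathbb R^D$ is an injective linear map from a subspace $\operatorname{dom}W$ into $\mathbb R^D$. A matrix $A$ with $\|A\|\leqslant1$ defines a partial map by restriction to $\ker(I-A^\top A)$, the set of vectors whose norm it preserves. A product of such matrices has norm one exactly when the composition of their partial maps has a nonzero domain. A *partial isometry* is a matrix that is isometric on a subspace and zero on the orthogonal complement. We identify it with its partial map.

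A *program* is a finite directed multigraph whose edges are labelled by partial maps. The *rank* of a path is the dimension of the domain of the composition of its labels. By injectivity, it is at most the rank of any subpath. A *run* is a finite or infinite path, starting at any vertex, together with a nonzero vector to which its labels can be applied in succession. A program *terminates* if it has no infinite run. A list of partial maps is regarded as a program with one vertex.

## III. PRELIMINARY UPPER BOUND

The first lemma is the pigeonhole argument of [3], stated for programs.

**Lemma III.1.** Consider a program with at most $\sigma\geqslant2$ edges, in which no periodic path carries an infinite run. If all paths of length $\ell_0\geqslant1$ have rank at most $r$, then for some $\ell<\mathrm{tow}_r(2\sigma\ell_0)$ there is no run of length $\ell$. In particular, the program terminates.

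*Proof.* Let $\ell_{i+1}=\ell_i+\sigma^{\ell_i}$. We show by induction that paths of length $\ell_i$ have rank at most $r-i$, for $i\leqslant r$.

Suppose that a path of length $\ell_{i+1}$ has rank $r-i>0$. It has $\sigma^{\ell_i}+1$ subpaths of length $\ell_i$, so some subpath $u$ occurs at two positions. At either position, the image of the domain of the whole path lies in the domain of $u$. By dimension, it equals that domain. The cycle between the two positions therefore maps a nonzero subspace onto itself, which gives an infinite run on a periodic path. This contradiction completes the induction.

Finally, $y_i=2\sigma\ell_i$ satisfies $y_{i+1}\leqslant4\sigma^{\ell_i+1}\leqslant(2\sigma)^{2\ell_i}\leqslant2^{y_i}$. Hence $\ell_r<\mathrm{tow}_r(y_0)$. ∎

**Theorem III.1.** Let $W_1,\dots,W_s$ be partial maps on $\mathbb R^n$ with no infinite run along a signal in $\mathcal S(\tau,N_0)$. Let $d=\max\{n-\tau,0\}$. Then no admissible word of length
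$$
\mathrm{tow}_d(8s^2\tau^3N_0^2) \tag{3}
$$
carries a run. If $N_0=1$ and $d\geqslant1$, the same holds for the length
$$
n\,\mathrm{tow}_d(2sd). \tag{4}
$$
In particular, these numbers bound $m(\tau,N_0)$ for every non-expansive system that is asymptotically stable for $\mathcal S(\tau,N_0)$.

*Proof.* The spaces $\operatorname{dom}W_i^j$ decrease with $j$. If two consecutive ones coincide, that space is invariant under $W_i$. It is then zero, because constant signals belong to the class. Hence
$$
\dim\operatorname{dom}W_i^j\leqslant\max\{n-j,0\}. \tag{5}
$$

For (3), take the vertices $(i,\beta)\in[s]\times\{0,\dots,\tau N_0\}$. Draw an edge labelled $W_{i'}$ from $(i,\beta)$ to $(i',\beta')$ when
$$
\beta'=\max\{\beta-1,0\}+\tau\,\mathbf 1[i'\ne i].
$$
Started from zero, this recursion computes
$$
\max_{t'\leqslant t}\big(\tau\cdot\#\{\text{switches in }[t',t]\}-(t-t')\big),
$$
and a larger initial value can only increase it. So the paths spell exactly the admissible words. There are at most $\sigma=2s^2\tau N_0$ edges.

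Let $\ell_0=2\tau^2N_0$. An admissible word of length $\ell_0$ contains $\tau$ consecutive equal letters, since otherwise $\ell_0\leqslant(\tau-1)(1+N_0+\ell_0/\tau)$, which is false. By (5), its rank is at most $d$. Lemma III.1 gives (3).

For (4), apply the lemma to the $sd$ maps $W_i^j$ with $\tau\leqslant j<n$, taking $\ell_0=1$ and $r=d$. It gives some $\ell<\mathrm{tow}_d(2sd)$. If an admissible word carries a run, all its stretches are shorter than $n$ by (5). Its stretches other than the first and the last form a run of these $sd$ maps, so there are fewer than $\ell$ of them. The word thus has length at most $(n-1)(\ell+1)$. ∎

In this bound, each unit of dwell time removes only one exponential. We next show that, up to a constant factor in the height, nothing better holds.

## IV. LOWER BOUND ON THE STABILITY HORIZON

### A. Arbitrary switching

The construction nests $k$ loops. Each loop must increase a binary word in every round, and the next inner loop compares the old word with the new one letter by letter. Words are stored as quaternions. Let
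$$
g_0=\frac{3+4\mathbf i}{5},\qquad g_1=\frac{3+4\mathbf j}{5},\qquad g_\varepsilon=1,
$$
and let $g_p=g_{p_L}\cdots g_{p_1}$ for a binary word $p=p_1\cdots p_L$. The following fact is standard; cf. [10].

**Lemma IV.1.** If $g_p\bar g_q$ is real, then $p=q$.

*Proof.* The hypothesis means that $g_p=\pm g_q$. Modulo 5, the integer quaternions form the algebra of $2\times2$ matrices over $\mathbb F_5$. There $h_0=5g_0$ and $h_1=5g_1$ have rank one, and all four products $h_ah_b$ are nonzero. Hence every product of them is nonzero and has the range of its leftmost factor.

It follows that the exact denominator of $g_p$ is $5^{|p|}$, so $|p|=|q|$. The ranges of $h_0$ and $h_1$ differ, because $\bar h_0h_0\equiv0$ and $\bar h_0h_1\not\equiv0$. So the last letters of $p$ and $q$ agree. Cancel them and repeat. ∎

Storing the word of each loop in its own tensor factor would multiply the dimension at every level and give a height of order $\log n$ only. In a direct sum, the coordinates of an inner loop may all vanish. They then pass every linear test, and that loop runs forever.

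We resolve this by letting each loop borrow a component of the state of the outer loops and write its word on that component. The borrowed direction rotates from round to round. A loop can violate its counter only when the borrowed component is zero, and we will show that this cannot happen periodically.

**State space.** Fix $k\geqslant1$. A *slice* is a copy of $\mathbb H^2$, whose two quaternion coordinates are called *main* and *auxiliary*. A *register* consists of four consecutive slices. Each level $j\in[k+1]$ has two registers $a_j,b_j$, so the total dimension is $64(k+1)$. The slices are numbered $f=1,\dots,8(k+1)$.

Let $Y_j$ be the sum of the registers of levels greater than $j$. A vector of $Y_{j-1}$ is written $(y,a,b)$, where $y\in Y_j$ and $a,b$ are the contents of $a_j,b_j$. For $g\in\mathbb H$ and $\lambda=(\lambda_1,\dots,\lambda_4)\in\mathbb R^4$, let $g\otimes\lambda$ be the register content with main coordinates $\lambda_1g,\dots,\lambda_4g$ and zero auxiliary coordinates.

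Let $R(\varphi)$ rotate the two coordinates of each slice $f$ by the angle $f\varphi$. Let $G_j(p,q)$ multiply all coordinates of $a_j$ by $g_p$ and all coordinates of $b_j$ by $g_q$, from the left. These maps are orthogonal, and $R(\varphi)$ commutes with $G_j(p,q)$.

**Angles.** Take Gaussian primes $\varpi_1,\dots,\varpi_k$ dividing, respectively, the first $k$ rational primes that exceed 5 and are congruent to 1 modulo 4. Define $\theta_j$ by
$$
e^{\sqrt{-1}\,\theta_j}=\pm\varpi_j/\bar\varpi_j,
$$
with the sign chosen so that $\cos\theta_j<0$. Let $\operatorname{val}_j$ be an extension of the $\varpi_j$-adic valuation to the algebraic numbers. For $\varphi=\sum_i n_i\theta_i$ with integers $n_i$,
$$
\operatorname{val}_j\big(e^{\sqrt{-1}\,\varphi}\big)=n_j. \tag{6}
$$
In particular, if such a $\varphi$ is nonzero, then $\sin f\varphi\neq0$ for all $f\geqslant1$.

**Borrowed directions.** For $j\in[k]$, put $\mu=1-2\cos\theta_j>0$. By the four-square theorem, there are four rational quaternions with squared norms $(1,\mu,\mu,1)/(2+2\mu)$. Given $\lambda\in\mathbb H$, multiply it on the right by these four quaternions, and place the results in the main coordinates of the first register of $Y_j$. Then apply $U_j$, the chain of rotations with cosine $3/5$ and sine $4/5$ between consecutive registers of $Y_j$, which spreads the first register over all of them.

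This defines an isometry $E_j:\mathbb H\to Y_j$. Slice $f$ of $E_j\lambda$ equals $(\lambda u_f,0)$ for some quaternion $u_f\neq0$. Within each register, the numbers $|u_f|^2$ are proportional to $(1,\mu,\mu,1)$. The transpose is $E_j^\top y=\sum_f y_f^{\rm main}\bar u_f$.

A *move* of level $j$ is one of the maps
$$
V=R(\pm\theta_j)\,G_{j+1}(\alpha,\beta)\big|_{Y_j},\qquad\alpha,\beta\in\{0,1,\varepsilon\}.
$$
It has a sign, the angle $\pm\theta_j$, and the letter pair $(\alpha,\beta)$. Since $\cos(3\theta_j/2)+\mu\cos(\theta_j/2)=0$, the sum $\sum_f|u_f|^2\cos f\theta_j$ over any one register vanishes. As $G_{j+1}$ acts on each register by a single left multiplication, every move satisfies
$$
E_j^\top VE_j=0. \tag{7}
$$

**Instructions.** Fix $j\in[k]$ and write $E=E_j$. For a binary word $q$, define the isometry $\Lambda_q:Y_j\to Y_{j-1}$ by
$$
\Lambda_qz=\big(z-EE^\top z,\;0,\;g_q\otimes E^\top z\big).
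$$
The instructions of level $j$ are the following partial isometries. Their domains lie in $Y_{j-1}$.

- $\mathsf{open}$ maps $z\in Y_j$ to $\Lambda_\varepsilon z$.
- $\mathsf{close}$ is the inverse of $\mathsf{open}$, defined on its range.
- $\mathsf{enter}(V)$ maps $(y,0,b)$ to $(Vy-E\lambda',\;\bar b,\;1\otimes\lambda')$, where $\lambda'=E^\top Vy$ and $\bar b$ is the coordinatewise conjugate.
- $\mathsf{exit}(V)$ maps $(y,1\otimes\lambda,b)$ to $(y+VE\lambda,\;0,\;b)$. It is defined when $E^\top y=0$, $(VE)^\top y=0$, and the auxiliary coordinates of $b$ vanish.

**The program $\mathcal P_k$.** A *call of level 0* consists of two instructions $G_1(\alpha,\beta)$, each with its own letter pair from $\{0,1,\varepsilon\}^2$. For $j\geqslant1$:

- A *round* of level $j$ consists of $\mathsf{enter}(V)$, a call of level $j-1$ (its *inner call*), and $\mathsf{exit}(V)$ with the same move $V$.
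- A *call* of level $j$ consists of $\mathsf{open}$, a first round, any number of middle rounds, a last round, and $\mathsf{close}$. Its letter pairs are those of the moves of these rounds.

A call *spells* the pair of words $(p,q)$ obtained by concatenating its letter pairs. A round *reads* $p$ and *writes* $q$ if its inner call spells $(p,q)$. We impose two rules.

1. Among the rounds of one call, all positive signs precede all negative signs.
2. The inner call of a middle round has letter pairs in $\{0,1\}^2$ only, and $p<q$ lexicographically.

The *angle* of a sequence of instructions is the sum of the angles of its $\mathsf{enter}$ instructions, over all levels.

These rules need a bounded memory per level: the position in the above pattern, the latest move, and the state of the comparison. Let $\mathcal P_k$ be the resulting graph for one call of level $k$, restricted to the vertices reachable from its start. Its vertices have names of length $\mathcal O(k)$. Note that the graph does not require a round to read what the previous round wrote.

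**Lemma IV.2.**

(a) If a call of level $j\geqslant0$, with angle $\varphi$ and spelling $(p,q)$, is defined at $z\in Y_j$, then it maps $z$ to $R(\varphi)G_{j+1}(p,q)z$.

(b) Consider a round of level $j\geqslant1$ with move $V$, which reads $p$, writes $q$, and has an inner call of angle $\varphi$. Every output of the round has the form $\Lambda_qz'$. If the round is defined at $\Lambda_rz$, then $z'=R(\varphi)Vz$. If in addition $r\neq p$, then $E^\top z=0$.

(c) If, in (b), $\varphi=0$ and the inner call is defined on all of $Y_{j-1}$, then the round is defined at $\Lambda_pz$ for every $z\in Y_j$.

*Proof.* Part (a) is clear for $j=0$. Assume it for level $j-1$.

For any input at which the round is defined, the register $b_j$ holds $R(\varphi)(g_q\otimes\lambda')$ just before $\mathsf{exit}$, for some $\lambda'$. Its auxiliary coordinates vanish, so $\varphi=0$ or $\lambda'=0$ by (6). In both cases it holds $g_q\otimes\lambda'$. By (7) and the domain of $\mathsf{exit}$, the output $(y',0,g_q\otimes\lambda')$ has $E^\top y'=0$. It therefore equals $\Lambda_q(y'+E\lambda')$.

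Now let the input be $\Lambda_rz$, and put $\lambda=E^\top z$. By (7), $\lambda'=E^\top Vz$. Just before $\mathsf{exit}$, the state is
$$
R(\varphi)\big(Vz-VE\lambda-E\lambda',\;\;g_p\bar g_r\otimes\lambda,\;\;g_q\otimes\lambda'\big). \tag{8}
$$
If $\varphi\neq0$, the vanishing of the auxiliary coordinates of $a_j$ and $b_j$ forces $\lambda=\lambda'=0$. The output is then $(z',0,0)$ with $z'=R(\varphi)Vz$ and $E^\top z'=0$, which is $\Lambda_qz'$.

If $\varphi=0$, the main coordinates of $a_j$ must be real. By Lemma IV.1, $\lambda=0$ or $p=r$. In both cases $a_j$ holds $1\otimes\lambda$, and the output is $(Vz-E\lambda',0,g_q\otimes\lambda')=\Lambda_qVz$. This proves (b).

If $\varphi=0$ and $r=p$, then (7) shows that (8) lies in the domain of $\mathsf{exit}(V)$. This proves (c).

Finally, consider a call of level $j$. It first produces $\Lambda_\varepsilon z$. By (b) and the commutation of $R$ with $G_{j+1}$, its rounds lead to $\Lambda_rz'$, where $r$ is some word and $z'$ is the vector claimed in (a). The instruction $\mathsf{close}$ requires $g_r\otimes E^\top z'$ to have real main coordinates. Hence $r=\varepsilon$ or $E^\top z'=0$. In both cases $\Lambda_rz'=\Lambda_\varepsilon z'$, and the call returns $z'$. ∎

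**Theorem IV.1.** The program $\mathcal P_k$ terminates, and it has a run of length at least $\mathrm{tow}_k(2)$.

*Proof. A long run.* Let $L_j=\mathrm{tow}_j(2)$. We claim that any sequence of $L_j$ letter pairs is that of some call of level $j$ which has angle zero and is defined on all of $Y_j$. This is clear for $j=0$.

For $j\geqslant1$, list the binary words of length $L_{j-1}$ as $v_1<\dots<v_{L_j}$. Use $L_j$ rounds whose inner calls, supplied by induction, spell
$$
(\varepsilon,v_1),\ (v_1,v_2),\ \dots,\ (v_{L_j-2},v_{L_j-1}),\ (v_{L_j-1},\varepsilon).
$$
Give the moves the prescribed letter pairs, with positive signs in the first half and negative signs in the second. The call has angle zero, and it is defined on $Y_j$ by Lemma IV.2(b) and (c). The case $j=k$ gives the long run.

*Termination.* By Lemma III.1, it suffices to exclude an infinite run that repeats a cycle. Calls of level 0 have length two, so the cycle contains an instruction of some level $j\geqslant1$. Take $j$ maximal.

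Each round of level $j+1$ contains only one call of level $j$, and there is only one call of level $k$. Hence the cycle stays inside a single call of level $j$. After a cyclic shift, it consists of $\nu\geqslant1$ complete rounds of level $j$. Since they are repeated forever, all are middle rounds and have the same sign.

Let the $i$-th round read $p_i$ and write $q_i$. By Rule 2, $|p_i|=|q_i|$ and $p_i<q_i$. So $q_i=p_{i+1}$ cannot hold for all $i$ cyclically. After another shift, we may assume $q_\nu\neq p_1$.

By Lemma IV.2(b), the state after one period is $\Lambda_{q_\nu}z$ with $z\neq0$. Each further period replaces $z$ by $\Pi z$. Here $\Pi=R(\Phi)G$, where $\Phi$ is the angle of the cycle and $G$ is a product of maps $G_{j+1}(\alpha,\beta)$. Since $q_\nu\neq p_1$, the same lemma gives
$$
E^\top\Pi^tz=0\qquad\text{for all }t\geqslant0. \tag{9}
$$

Identify a slice with $\mathbb H\otimes_{\mathbb R}\mathbb C$, the main coordinate being the real part, and let $*$ denote conjugation of the factor $\mathbb C$. On slice $f$, $R(\Phi)$ is multiplication by $\zeta^f$ with $\zeta=e^{\sqrt{-1}\,\Phi}$, and $G$ is left multiplication by a product $\gamma_f$ of the quaternions $g_0,g_1$. Thus (9) reads
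$$
\sum_f\big(\zeta^{ft}\gamma_f^tz_f+\zeta^{-ft}\gamma_f^tz_f^*\big)\bar u_f=0\qquad\text{for all }t\geqslant0. \tag{10}
$$
Left multiplication by $\gamma_f$ is diagonalizable. Its eigenvalues are roots of $x^2-2\operatorname{Re}(\gamma_f)x+1\in\mathbb Z[1/5][x]$, so their valuation $\operatorname{val}_j$ is zero. By (6), $\operatorname{val}_j(\zeta)=\pm\nu\neq0$.

The term of (10) containing $\zeta^{\pm ft}$ is therefore a combination of geometric sequences whose ratios have valuation $\pm f\operatorname{val}_j(\zeta)$. Different terms share no ratio. Geometric sequences with distinct ratios are linearly independent, so every term vanishes. Taking $t=0$ gives $z_f\bar u_f=0$ for each slice of $Y_j$. Hence $z=0$, a contradiction. ∎

The graph $\mathcal P_k$ has $2^{\mathcal O(k)}$ vertices. We now remove it while keeping the dimension linear in $k$.

**Theorem IV.2.** There is an absolute constant $\sigma$ such that, for every $k\geqslant1$, there are rational partial isometries $W_1,\dots,W_\sigma$ on $\mathbb R^D$, with $D=\mathcal O(k)$ and a common denominator $(2k)^{\mathcal O(k)}$, that have the following properties.

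1. They have no infinite run.
2. They have a run of length at least $\mathrm{tow}_k(2)$.
3. For each $r$, either the domain of $W_r$ is orthogonal to all other domains, or its range is orthogonal to all other ranges.

*Proof. Step 1: a library of $\mathcal O(k)$ gates.* A *gate* is a partial isometry applied to two registers, the others being left unchanged. Orthogonal projections serve as tests.

On the register with slices $4\rho+1,\dots,4\rho+4$, the map $R(\pm\theta_j)$ is one gate with angles $\pm(\theta_j,2\theta_j,3\theta_j,4\theta_j)$, followed by $\rho$ copies of the gate that rotates all four slices by $\pm4\theta_j$. So moves and their inverses are products of gates.

Let $\Sigma_b$ be the orthogonal involution that exchanges $E_j\lambda\in Y_j$ with $1\otimes\lambda$ in $b_j$ and fixes the orthogonal complement of these vectors. Define $\Sigma_a$ likewise. Each of $\Sigma_a$, $\Sigma_b$ and the test $E_j^\top y=0$ is a single gate conjugated by $U_j$. After testing that the registers below level $j$ vanish, the instructions are carried out as follows.

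- $\mathsf{open}$: test $a=b=0$ and apply $\Sigma_b$. For $\mathsf{close}$, reverse the order.
- $\mathsf{enter}(V)$: test $a=0$, apply $V$, swap $a$ and $b$ with conjugation, and apply $\Sigma_b$.
- $\mathsf{exit}(V)$: test the auxiliary coordinates of $b$, test $E_j^\top y=0$, apply $V^\top$, test $E_j^\top y=0$, apply $\Sigma_a$, test $a=0$, and apply $V$.

Each level needs $\mathcal O(1)$ distinct rational gate matrices. The primes used are polynomially bounded in $k$, so all gates have a common denominator $(2k)^{\mathcal O(k)}$.

*Step 2: five primitives.* Add two spare registers for each gate matrix, which gives a dimension $D'=\mathcal O(k)$. The *primitives* are:

- the identity;
- the cyclic shift of all registers;
- the exchange of the first two registers;
- the test that all spare registers vanish;
- the block-diagonal map that fixes the original registers and applies every gate matrix to its own spare pair.

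To apply a gate, test the spare registers, permute the two target registers into the appropriate spare pair, apply the block-diagonal map, and permute back. Thus each label of $\mathcal P_k$, restricted to zero spare registers, is a word in the primitives. This word can be generated in space $\mathcal O(k)$.

*Step 3: describing the graph by finite automata.* There is a nondeterministic Turing machine, independent of $k$, with the following behavior. It works on a tape whose length is a fixed multiple of $k$, and it emits one primitive per step, usually the identity. It first checks that the tape holds the name of a vertex of $\mathcal P_k$, by guessing a path to it from the start. It then guesses an outgoing edge, emits the word for its label, and halts with the name of the next vertex on the tape. If a check fails, it blocks. Each edge can be handled in $2^{\mathcal O(k)}$ steps.

Add a second track holding a clock with enough range for this many steps. Encode a configuration and its clock, cell by cell, as a binary word of length $K=\mathcal O(k)$. For a primitive $W$, write $p\to_Wq$ if $q$ follows from $p$ by one step that emits $W$, with the clock increased by one without overflow. For $W=I$, also allow a *restart*: a halting configuration is followed by the initial configuration with the same tape and clock zero.

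Each relation $\to_W$ is recognized by a finite automaton that reads $p$ and $q$ in parallel and does not depend on $k$. Because of the clock, an infinite chain of these relations has infinitely many restarts. From its first restart on, the chain emits the labels of an infinite path of $\mathcal P_k$. Conversely, every path of $\mathcal P_k$ is emitted by some chain.

*Step 4: a graph of constant size.* Work in $\mathbb H\otimes\mathbb H\otimes\mathbb R^2\otimes\mathbb R^{D'+K}$, with real tensor products and with $\mathbb R^{D'}$ as the first $D'$ coordinates of the last factor. Let $Q$ be the planar rotation with cosine $3/5$ and sine $4/5$, and let $v=(1,0)^\top$. By Lemma IV.1, the lines $\mathbb RQ^iv$ are distinct.

The graph consists of a hub and the five automata. For each primitive $W$, it has the following edges.

- An edge from the hub to the initial state of the automaton for $W$ tests membership in $\mathbb H\otimes1\otimes v\otimes\mathbb R^{D'}$.
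- A transition reading the bits $(\alpha,\beta)$ has the label $g_\alpha\otimes g_\beta\otimes Q\otimes J$, the quaternions acting from the left.
- An edge from each accepting state to the hub is labelled by the partial isometry
$$
1\otimes b\otimes Q^Kv\otimes J^Ky\;\longmapsto\;\bar b\otimes1\otimes v\otimes Wy,\qquad b\in\mathbb H,\ y\in\operatorname{dom}W.
$$

Since $J$ is nilpotent, an infinite run returns to the hub infinitely often. In a passage from hub to hub that reads $(p,q)$, the third factor forces $|p|=|q|=K$, and the output has the form $\bar g_q\otimes1\otimes v\otimes y$.

Suppose the next passage reads $(p',q')$ in the automaton for $W$. By Lemma IV.1, it is defined exactly when $p'=q$ and $y\in\operatorname{dom}W$. It then returns $\bar g_{q'}\otimes1\otimes v\otimes Wy$. By Step 3, an infinite run would yield an infinite run of $\mathcal P_k$. Conversely, every finite run of $\mathcal P_k$ yields a run that is at least as long.

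*Step 5: removing the graph.* Subdivide each edge by a new vertex, and label its second half by the identity. Let $\delta_u$ be the basis vector indexed by a vertex $u$. To an edge $r$ from $u$ to $u'$ with label $W$, associate
$$
W_r=(\delta_{u'}\delta_u^\top)\otimes W.
$$
The runs of these maps correspond to those of the graph, so Theorem IV.1 gives Properties 1 and 2. Each edge is the only one leaving, or the only one entering, some new vertex, which gives Property 3. The graph has constant size, so $D=\mathcal O(k)$. Steps 2–5 multiply the common denominator by $5^{\mathcal O(k)}$. ∎

### B. Minimum dwell time

Delaying each of the $D$ coordinates by $\tau$ steps would cost $\tau D$ dimensions and give a height of order $n/\tau$. Instead, we send the whole state as a packet through one scalar delay line that both modes share.

**Theorem IV.3.** There is an absolute constant $C$ such that the following holds for all $\tau\geqslant1$ and all $n$ with $d=n-\tau\geqslant C$. There are nilpotent partial isometries $A_1,A_2\in\mathbb Q^{n\times n}$, with a common denominator at most $d^{Cd}$, such that the system is asymptotically stable under arbitrary switching and, for every $N_0\geqslant1$,
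$$
m(\tau,N_0)>\tau\,\mathrm{tow}_{\lfloor d/C\rfloor}(2). \tag{11}
$$

*Proof. Construction.* Take the maps of Theorem IV.2. Encode $x\in\mathbb R^D$ as the *packet*
$$
c(x)=\tfrac15(3x_1,\dots,3x_D,4x_D,\dots,4x_1)\in\mathbb R^{2D}.
$$
The map $c$ is an isometry. The support of a nonzero packet is symmetric about its center, so no nontrivial translate of it is a packet at the original position.

Consider a chain of scalar cells made of a *launch segment*, a *bulk* of $\tau$ cells, and a *landing segment*, in this order. Each segment has $2\sigma+1$ blocks of $2D$ cells. Its even-numbered blocks are the *slots* $1,\dots,\sigma$. Write a chain vector as $(y,b)$, where $y$ collects both segments and $b$ is the bulk.

Let $X_rx$ and $Z_rx$ be the vectors $y$ obtained by placing $c(x)$ in launch slot $r$ and in landing slot $r$, respectively. Put
$$
\Psi=\sum_{r=1}^\sigma\big(X_rW_rZ_r^\top+Z_rW_r^\top X_r^\top\big).
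$$
Then $\Psi$ is symmetric and $\Psi^2$ is an orthogonal projection. Hence
$$
\iota_1(y,b)=(y,b,0),\qquad\iota_2(y,b)=(\Psi y,\,b,\,y-\Psi^2y)
$$
are isometries into a space of dimension $\tau+8(2\sigma+1)D$. With $J$ the shift along the chain, define
$$
A_i=\iota_iJ\iota_i^\top,\qquad i=1,2.
$$
These are nilpotent rational partial isometries with a common denominator $(2k)^{\mathcal O(k)}$. Take $k=\lfloor d/C\rfloor$ with $C$ large enough that the dimension is at most $n$ and the denominator is at most $d^{Cd}$. Pad the matrices with zeros to size $n$.

During a stretch of mode $i$, a run lies in the range of $\iota_i$, and its chain vector moves forward without losing a nonzero cell. At a switch, the state lies in the ranges of both $\iota_1$ and $\iota_2$. This holds exactly when $y=\Psi^2y$, and the chain vector then changes from $(y,b)$ to $(\Psi y,b)$. Explicitly:

> **(S)** At a switch, all nonzero cells of the segments lie in slots. Landing slot $r$ holds some $c(x)$ with $x\in\operatorname{dom}W_r$, and launch slot $r$ holds some $c(x')$ with $x'\in\operatorname{ran}W_r$. After the switch, launch slot $r$ holds $c(W_rx)$, landing slot $r$ holds $c(W_r^\top x')$, and all other cells are unchanged.

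*A long run.* Take a run of the $W_r$ with initial vector $x$ and indices $r_1,\dots,r_L$, where $L=\mathrm{tow}_k(2)$. Place $c(x)$ in launch slot 1. Hold the mode until the packet reaches landing slot $r_1$, and then switch. By (S), launch slot $r_1$ now holds $c(W_{r_1}x)$. Continue in the same way.

Each of the $L$ stretches crosses the bulk, so it is longer than $\tau$. The signal therefore lies in $\mathcal S(\tau,1)\subseteq\mathcal S(\tau,N_0)$, and it preserves the norm for more than $\tau L$ steps. This proves (11).

*Stability under arbitrary switching.* Suppose that $A_1,A_2$ have an infinite run. Both are nilpotent, so it has infinitely many switches. We first prove a tracking claim.

> Suppose that just after a switch some slot holds $c(x)\neq0$. At the first later switch at which the support of this packet is not contained in the bulk, some slot further along the chain holds exactly $c(x)$.

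Initially, all other nonzero cells are at distance at least $2D$ from the support of the packet. The shift preserves this isolation. So does a switch at which the support lies in the bulk, because a switch changes only the slots, and these are more than $2D$ cells away from the bulk.

The packet advances at every step and cannot lose a nonzero cell, so the switch in the claim exists. By (S), its support then meets a slot. The support has diameter less than $2D$, so it meets neither another slot nor the bulk. By (S) again, it lies within that slot. By isolation, it is the whole content of the slot. This content is a packet by (S), and the symmetry of the support forces exact alignment. The claim follows.

Next, a packet $c(x)\neq0$ starting in launch slot $r$ cannot be found in this way in another launch slot $r'$. Otherwise $x\in\operatorname{ran}W_r\cap\operatorname{ran}W_{r'}$, so by Property 3 the domain of $W_{r'}$ is orthogonal to all other domains. The switch puts $c(W_{r'}^\top x)\neq0$ into landing slot $r'$. By the claim and (S), the vector $W_{r'}^\top x\in\operatorname{dom}W_{r'}$ must also lie in $\operatorname{dom}W_{r''}$ for some $r''>r'$. This is a contradiction.

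A nonzero packet $c(x)$ starting in a launch slot is therefore next found in a landing slot $r'$. Then $x\in\operatorname{dom}W_{r'}$, and the packet starts again in a launch slot as $c(W_{r'}x)$.

It remains to find one such packet. The state cannot lie in the bulk at every switch, since it would then advance forever. So after some switch a slot is nonzero. If it is a landing slot, the claim and (S) give a nonzero launch slot after a later switch. Following this packet yields an infinite run of the $W_r$, contrary to Theorem IV.2.

Hence $A_1,A_2$ have no infinite run. By Lemma III.1, all their products of some fixed length have norm less than one, which gives asymptotic stability. ∎

Theorems III.1 and IV.3 together give the bound announced in the introduction.

**Corollary IV.1.** Inequality (1) holds whenever $n-\tau\geqslant C$. In particular, under arbitrary switching, $\log^*m^\star(n,1)=\Theta(n)$.

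Even the dwell time $\tau=\lfloor0.99n\rfloor$ leaves a tower whose height is linear in $n$. To guarantee a horizon that is polynomial in $n$, or bounded by any fixed number of exponentials of $n$, one needs $\tau\geqslant n-\mathcal O(\log^*n)$.

## V. SPECTRAL PROPERTIES OF THE GRAMIAN WITH MINIMUM OR AVERAGE DWELL TIME

We now carry these bounds over to both ends of the spectrum of the Gramian. Let $\bar\Gamma$ be the supremum of $\lambda_{\max}(\Gamma_T)$ over all $T$ and all $w\in\mathcal S(\tau,N_0)$. This is the best bound that depends neither on the signal nor on the data length.

**Theorem V.1.** Let the system be non-expansive and asymptotically stable for $\mathcal S(\tau,N_0)$, and let $m=m(\tau,N_0)$. Then some signal in the class has $\lambda_{\max}(\Gamma_T)=T$ for all $T<m$. If the entries of the modes are rational with a common denominator $\Delta$, then
$$
m-1\leqslant\bar\Gamma\leqslant m\,\Delta^{2nm}. \tag{12}
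$$

*Proof.* Take an admissible noise-free trajectory of unit vectors $x_0,\dots,x_{m-1}$. Norm preservation gives $A_{w_t}^\top x_{t+1}=x_t$. Hence $x_T^\top\Gamma_Tx_T=T$ for $T<m$, while $\Gamma_T\leqslant TI$ always holds.

Let $P$ be an admissible product of length $m$. The matrix $I-P^\top P$ has eigenvalues in $(0,1]$ and entries in $\Delta^{-2m}\mathbb Z$. Its smallest eigenvalue is at least its determinant, which is at least $\Delta^{-2nm}$. So $\|P\|^2\leqslant a:=1-\Delta^{-2nm}$. Splitting products into blocks of length $m$, as in [1], gives
$$
\lambda_{\max}(\Gamma_T)\leqslant\sum_{i\geqslant0}a^{\lfloor i/m\rfloor}=m\,\Delta^{2nm}.\qquad∎
$$

For the systems of Theorem IV.3, the variance of the state thus grows exactly like that of a random walk for at least $\tau\,\mathrm{tow}_{\lfloor d/C\rfloor}(2)$ steps. This happens although they are asymptotically stable and their entries have only $\mathcal O(d\log d)$ bits. By (3) and (12), the number of exponentials is optimal up to a constant factor.

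**Remark V.1.** The LS error bound of [1] contains the logarithm of the trace of the Gramian. If this term is replaced by a constant valid for all signals and all data lengths, the constant can be a tower of height linear in $n-\tau$. This statement concerns that method of bounding the error. We claim no such lower bound on the LS error itself for the full-rank noise in (2).

For the smallest eigenvalue, replace $e_t$ in (2) by $B_{w_t}e_t$, where the matrices $B_i$ may be rank deficient. The Gramian becomes
$$
\Gamma_T^B=\sum_{i=0}^{T-1}A_{(T-1:T-i)}B_{w_{T-1-i}}B_{w_{T-1-i}}^\top A_{(T-1:T-i)}^\top .
$$
The *excitation time* is the least $T$ such that $\lambda_{\min}(\Gamma_T^B)>0$ for all $w\in\mathcal S(\tau,N_0)$. For arbitrary switching, it is the index of pathwise controllability [6].

**Theorem V.2.** For any matrices $A_i,B_i$, without norm or stability assumptions, a finite excitation time is at most (3). If $N_0=1$ and $\tau<n$, it is at most (4). Conversely, whenever $d=n-\tau\geqslant C$, there is a rational two-mode system with $\|A_i\|\leqslant1/2$ whose excitation time is finite and exceeds $\tau\,\mathrm{tow}_{\lfloor d/C\rfloor}(2)$, for every $N_0$.

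*Proof.* Suppose that the excitation time is finite. Constant signals show that each pair $(A_i,B_i)$ is controllable. Hence $A_i^\top$ is injective on $\ker B_i^\top$ and defines a partial map $W_i$ with that domain. The kernel of $\Gamma_T^B$ is the domain of $W_{w_0}\cdots W_{w_{T-1}}$. Admissible words are closed under reversal, so these maps have no infinite run along a signal of the class. Theorem III.1 gives the upper bounds.

For the converse, take the modes of Theorem IV.3 and the orthogonal projections $B_i=I-A_iA_i^\top$. The sum defining the Gramian telescopes to
$$
\Gamma_T^B=I-A_{(T-1:0)}A_{(T-1:0)}^\top .
$$
So the excitation time equals $m(\tau,N_0)$. Dividing both modes by two rescales the positive semidefinite terms of the sum and leaves its kernel unchanged. ∎

By transposition and time reversal, the same bounds hold for the time after which the initial state can be recovered from noise-free outputs under every known admissible signal.

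## VI. CONCLUSIONS

For non-expansive, asymptotically stable switched systems with a fixed number of modes, the worst-case stability horizon is, up to a factor $n$, a tower of height $\Theta(n-\tau)$ once $n-\tau$ exceeds an absolute constant. Bounds with heights of the same order hold under average dwell time, for the Gramian of rational systems in this class, and for finite excitation times. A dwell-time constraint alone therefore gives moderate worst-case guarantees only when it nearly reaches the state dimension.

The constant $C$ is large and has not been optimized, and we do not determine the exact ratio between the height and $n-\tau$. The examples are also highly structured, and they use noise matrices whose rank grows with $n-\tau$. Whether the same law holds with a single noise channel is left for future work.
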